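\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\title{PAC Learning on a Dependency Graph:\\ Two Effective Sample Sizes Beyond Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many independent examples a sample with dependency graph $G$ is worth for binary classification. Known guarantees for VC classes split the sample into independent blocks, so they credit it with at most the independence number $\alpha(G)$. We show that the true value can be polynomially larger, and that it differs between agnostic and realizable learning. First, we prove that a weighted empirical risk minimizer has excess risk $O(\sqrt{(d+\log(1/\delta))/\vartheta(G)})$, where $\vartheta$ is the Lov\'asz number. The main tool is a Bernstein inequality for dependency graphs that uses the actual variance of the sum. Next, we prove that consistent learners obey the classical realizable bounds with the sample size replaced by the still larger fractional independence number $\alpha^*(G)$. Both rates hold after a burn-in that is polynomial in the degree, and some polynomial burn-in is necessary. Lower bounds on every graph match both rates, except for the logarithm that consistent learners of VC classes already incur with iid data.
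\end{abstract}

\section{Introduction}

Training examples are often dependent because they share a user, a sensor or a location. A dependency graph records which examples may interact, and assumes nothing about how. It is a standard model of non-iid data in learning theory; see the survey \cite{ZA}.

The usual analysis colors the graph, applies an iid inequality within each color class, and averages \cite{Jan04,UAG,RSS,RA}. This is the graph form of blocking. It replaces the sample size $n$ by $n/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number. Since $n/\chi_f(G)\le\alpha(G)$, the resulting rates are no better than those obtained by keeping a largest independent set and discarding all other examples. Wang, Ramon and Guo \cite{WRG} framed the issue as one of \emph{effective sample size}, and improved on coloring when the examples are built from shared independent features. For general dependency graphs, to our knowledge, it has remained open whether the discarded examples help in PAC learning, and which graph parameter gives the minimax rate.

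A similar issue arises for Lee and Matni \cite{LM}, who study conformal prediction along one trajectory. They argue that the sample size lost to blocking is a cost of the analysis. A Chernoff bound for a \emph{weighted} empirical risk, obtained by decoupling, need not pay it, and the weights can be fitted to the dependence. Like them, we use a weighted empirical risk. Their tangent sequences rely on an order of time, whereas we decouple by attaching orthogonal vectors to adjacent examples. Blocking is used only in the analysis, and only on sets of very small probability.

Our answer follows Lov\'asz's sandwich $\alpha(G)\le\vartheta(G)\le\alpha^*(G)$. Blocking attains the first term, agnostic learning the second, and realizable learning the third.
\begin{itemize}
\item Section~\ref{sec:ag} determines the agnostic minimax rate for VC dimension $d$ up to a universal constant, including its dependence on the confidence level. See Theorems~\ref{thm:ag} and \ref{thm:aglow} and Corollary~\ref{cor:ag}.
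\item Section~\ref{sec:re} determines the realizable rate, up to a constant in terms of $\log|\cH|$ and up to a factor $\log(4n/d)$ in terms of $d$. See Theorems~\ref{thm:re} and \ref{thm:relow}. Both sections need a burn-in, and Theorem~\ref{thm:burn} shows that it cannot be removed.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning with graph-dependent data.}
Janson's chromatic Hoeffding and Bernstein inequalities \cite{Jan04} led to Rademacher \cite{UAG}, PAC-Bayes \cite{RSS} and localized \cite{RA} bounds, all in terms of $n/\chi_f(G)$. Stability bounds use the forest complexity of the graph instead \cite{ZLWW}. The weights of \cite{WRG} come from a fractional matching and rely on a product structure behind the data, which we do not assume. In graph mining, $\vartheta$ has been used as a tractable substitute for the number of non-overlapping occurrences of a pattern \cite{CRV}.

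\paragraph{Avoiding the cost of blocking.}
For mixing sequences and the square loss, Ziemann et al.\ \cite{ZTPM} move the block length into a lower order term by applying Bernstein's inequality to long, separated stretches of data. An expander cannot be cut up in this way. We work instead with the complex moment generating function. Its zero-free disc is proved by an induction familiar from the local lemma and polymer models \cite{SS}, and is closely related to the cumulant bounds of \cite{FMN}. The idea that a zero-free region lets the variance control the higher cumulants is due to Michelen and Sahasrabudhe \cite{MS}. We give a direct contour proof of the version we need.

\section{Problem Formulation}

Let $G$ be a graph on $[n]$ whose degrees are at most $\Delta$, where $\Delta\ge1$.

\begin{definition}[Dependency graph]
Random variables $Z_1,\dots,Z_n$ are \emph{$G$-dependent} if $(Z_i)_{i\in A}$ and $(Z_i)_{i\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them.
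\end{definition}

A learner knows $G$ and a class $\cH$ of $\pm1$-valued classifiers with VC dimension $d\ge1$. It observes $G$-dependent examples $Z_i=(X_i,Y_i)$ with a common unknown marginal $P$. It may randomize, and may output any classifier $\hat h$. The risk is $R(h)=P(h(X)\ne Y)$.

Let $\mathcal E_{\rm ag}(G,\cH,\delta)$ be the infimum of those $\varepsilon$ for which some learner guarantees
\[
\PP\Big(R(\hat h)-\inf_{h\in\cH}R(h)\le\varepsilon\Big)\ge1-\delta
\]
for every such sample. Define $\mathcal E_{\rm re}(G,\cH,\delta)$ in the same way, over the samples for which some $h\in\cH$ has $R(h)=0$. Throughout, $0<\delta\le1/9$ and
\[
p:=d+\log(1/\delta).
\]
We make the usual measurability assumptions on $\cH$.

\subsection{Notation}

The letters $C$ and $c$ denote positive universal constants. For $T\subseteq[n]$, the set $N[T]$ consists of $T$ and its neighbors, and $N(i)$ is the set of neighbors of $i$. For weights $w$, we write $w(T)=\sum_{i\in T}w_i$. We abbreviate $\E_Pf$ to $Pf$, and drop $G$ from $\alpha,\vartheta,\alpha^*$.

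Let $\cF=\{(x,y)\mapsto\mathbf 1(h(x)\ne y):h\in\cH\}$ and $\cG=\{|f-f'|:f,f'\in\cF\}$. We use two standard facts. By Sauer's lemma, for $m\ge d$ the class $\cG$ has at most $(em/d)^{2d}$ traces on any set of at most $m$ points. By Haussler's theorem \cite{Hau}, for $\eta\le1$ the class $\cF$ contains an $\eta$-net in $L_1(P)$ of size at most $e(d+1)(2e/\eta)^d$.

\section{Decoupled Agnostic Learning}\label{sec:ag}

This section builds weights under which the empirical risk has at most the variance of an average of $\vartheta$ independent terms. We extend this from the variance to exponential moments, and then from one classifier to a VC class.

\subsection{Preliminaries}

\begin{definition}[Lov\'asz number \cite{Lov}]\label{def:theta}
The following three quantities are equal, and their value is $\vartheta$.
\begin{enumerate}
\item The maximum of $\sum_{i=1}^n\langle u_0,u_i\rangle^2$ over unit vectors $u_0,\dots,u_n$ with $u_i\perp u_j$ for adjacent $i,j$.
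\item The minimum of $\max_{i\in[n]}\langle v_0,v_i\rangle^{-2}$ over unit vectors $v_0,\dots,v_n$ with $v_i\perp v_j$ for distinct non-adjacent $i,j\in[n]$.
\item The maximum of $\sum_{i,j}B_{ij}$ over positive semidefinite $B$ of trace one with $B_{ij}=0$ for adjacent $i,j$.
\end{enumerate}
For a maximizer in the first form, we call $w_i=\langle u_0,u_i\rangle^2$ the \emph{Lov\'asz weights}. They lie in $[0,1]$ and sum to $\vartheta\ge\alpha$.
\end{definition}

\begin{example}[Trajectories and expanders]\label{ex:one}
The graph of an $m$-dependent trajectory is perfect, so $\alpha=\vartheta$.

In contrast, fix a large even $\Delta$ and let $n$ grow. With probability bounded away from zero, a random $\Delta$-regular graph is triangle-free, has $\alpha\le2n\log(\Delta)/\Delta$ \cite{Bol}, and has all nontrivial eigenvalues in $[-2\sqrt\Delta,2\sqrt\Delta]$ \cite{Fri}. Lov\'asz \cite{Lov} proved that $\vartheta\le n|\lambda_{\min}|/(\lambda_{\max}+|\lambda_{\min}|)$ for regular graphs, and that $\vartheta(G)\vartheta(\overline G)\ge n$. Applied to $G$ and its complement, these bounds give $\vartheta=\Theta(n/\sqrt\Delta)$.
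\end{example}

The decoupling step is Lov\'asz's tensor product argument, applied to random variables.

\begin{proposition}[Decoupling by orthogonal vectors]\label{prop:var}
If $\xi_1,\dots,\xi_n$ are centered and $G$-dependent, the Lov\'asz weights satisfy
$\operatorname{Var}(\sum_iw_i\xi_i)\le\sum_iw_i\E\xi_i^2$.
\end{proposition}

\begin{proof}
Put $\Xi=\sum_i\langle u_0,u_i\rangle\xi_iu_i$, so that $\sum_iw_i\xi_i=\langle u_0,\Xi\rangle$. For $i\ne j$, either $\langle u_i,u_j\rangle=0$ or $\E\xi_i\xi_j=0$. Hence $\E\langle u_0,\Xi\rangle^2\le\E\|\Xi\|^2=\sum_iw_i\E\xi_i^2$.
\end{proof}

A variance bound cannot support a union bound over exponentially many classifiers. The next proposition supplies the exponential tail. The degree affects only the range of $\lambda$ on which it holds.

\begin{proposition}[Bernstein inequality with the actual variance]\label{prop:bern}
Let $\xi_i\in[-1,1]$ be centered and $G$-dependent, let $w\in[0,1]^n$, and put $S=\sum_iw_i\xi_i$. Define
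\[
D=\max\Big\{1,\ \max_iw(N[i])\Big\},\qquad K=256D\log(16D).
\]
If $V\ge\max\{\operatorname{Var}S,\ \sum_iw_i\E|\xi_i|\}$, then $\log\E e^{\lambda S}\le36V\lambda^2$ for $|\lambda|\le1/K$. Consequently, for $t>0$,
\begin{equation}\label{eq:tail}
\PP\big(|S|>12\sqrt{Vt}+Kt\big)\le2e^{-t}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a zero-free disc.} Let $r=1/(16D)$, and fix a complex $z$ with $|z|\le r$. Put $y_j=e^{zw_j\xi_j}-1$, so that $|y_j|\le2rw_j|\xi_j|$. For $U\subseteq[n]$, write $\Pi_U=\prod_{j\in U}(1+y_j)$ and $M(U)=\E\Pi_U$. We claim that $M(U)\ne0$, and that for every $T$ disjoint from $U$ and every bounded function $f$ of $(\xi_i)_{i\in T}$,
\begin{equation}\label{eq:ind}
|\E[f\Pi_U]|\le\E|f|\cdot|M(U)|\cdot\exp\big(10r\,w(U\cap N[T])\big).
\end{equation}

We induct on $|U|$. The empty set is immediate. Take any $j\in U$ and let $U'=U\setminus\{j\}$. Since $e^{10rD}=e^{5/8}<2$, the hypothesis for $U'$ with $T=\{j\}$ and $f=y_j$ gives
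\begin{equation}\label{eq:ratio}
\left|\frac{M(U)}{M(U')}-1\right|\le4rw_j\E|\xi_j|\le4rw_j\le\frac14 .
\end{equation}
So $M(U)\neq0$. If $U\cap N[T]$ is empty, then \eqref{eq:ind} follows from independence. Otherwise choose $j\in U\cap N[T]$ and write $f\Pi_U=f\Pi_{U'}+fy_j\Pi_{U'}$. Apply the hypothesis with $T$ to the first term, and with $T\cup\{j\}$ to the second. This gives
\[
|\E[f\Pi_U]|\le\E|f|\cdot|M(U')|\cdot e^{10r\,w(U'\cap N[T])}(1+4rw_j).
\]
By \eqref{eq:ratio}, $|M(U')|\le|M(U)|/(1-4rw_j)$. Since $(1+x)/(1-x)\le e^{5x/2}$ on $[0,1/4]$, we obtain \eqref{eq:ind}.

Now let $F(z)=\sum_{j=1}^n\log\big(M([j])/M([j-1])\big)$, with principal logarithms. By \eqref{eq:ratio}, $F$ is an analytic logarithm of $\E e^{zS}$ near the disc $|z|\le r$. On that disc $|F|\le8rV\le V$ and $F(\bar z)=\overline{F(z)}$. Also $F(0)=F'(0)=0$ and $F''(0)=\operatorname{Var}S\le V$.

\emph{Step 2: a formula for derivatives.} Let $b=1/K=r/(16\log(1/r))$ and $\kappa=\pi/(2b)$. Define
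\[
\nabla f(t)=\frac{f(t+\ii b)-f(t-\ii b)}{2\ii b},\qquad\varphi(t)=\frac{\kappa}{2\cosh^2(\kappa t)}.
\]
The function $\varphi$ is a probability density on $\mathbb R$, and $|(\log\varphi)'|\le\pi/b$.

Suppose that $a\ge2b$, and that $f$ is analytic with $|f|\le A$ on the rectangle $|\operatorname{Re}t|\le a$, $|\operatorname{Im}t|\le b$. Then for real $|x|\le a/2$,
\begin{equation}\label{eq:contour}
\left|f'(x)-\int_{-a}^a\varphi(t-x)\nabla f(t)\,dt\right|\le\frac{8A}{b}e^{-\kappa a}.
\end{equation}
To see this, integrate $\kappa^2f(t)/(2\pi\ii\sinh^2(\kappa(t-x)))$ around the rectangle. The only pole is $t=x$, and the integral equals $f'(x)$. Because $\sinh^2(s\pm\ii\pi/2)=-\cosh^2s$, the horizontal sides give the integral in \eqref{eq:contour}. The vertical sides have total length $4b$, and on them $|\sinh(\kappa(t-x))|^2\ge\sinh^2(\kappa a/2)\ge e^{\kappa a}/5$. So they contribute at most $5\pi Ae^{-\kappa a}/(2b)$.

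\emph{Step 3: positivity.} We use \eqref{eq:contour} twice: for $f=\nabla F$ with $a=r/2$, and for $f=F'$ with $a=r/4$. Since $b\le r/44$, all points involved lie in the disc. In both cases we may take $A=V/b$, in the second by Cauchy's estimate. As $r\le1/16$, both errors are at most
\[
8Vb^{-2}e^{-\pi r/(8b)}=2048\log^2(1/r)\,r^{2\pi-2}\,V\le V.
\]

For real $t$ we have $|\E e^{(t+2\ii b)S}|\le\E e^{tS}$. Therefore, on $[-r/2,r/2]$,
\[
\nabla\nabla F(t)=\frac{F(t)-\operatorname{Re}F(t+2\ii b)}{2b^2}\ge0.
\]
The first use of \eqref{eq:contour} now shows that the real function $\psi=(\nabla F)'+V$ is nonnegative on $[-r/4,r/4]$. For $|x|\le b$ we have $\varphi(t-x)\le e^\pi\varphi(t)$. Since $\nabla(F')=(\nabla F)'$, the second use, at $x$ and then at $0$, gives
\[
F''(x)\le\int_{-r/4}^{r/4}\varphi(t-x)\psi(t)\,dt+V\le e^\pi\int_{-r/4}^{r/4}\varphi(t)\psi(t)\,dt+V\le e^\pi\big(F''(0)+2V\big)+V\le72V.
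\]
Integrating twice gives $F(\lambda)\le36V\lambda^2$ for $|\lambda|\le b$. The Chernoff bound with $\lambda=\pm\min\{\sqrt{t/(36V)},1/K\}$ gives \eqref{eq:tail}.
\end{proof}

For the finest scale of the class we use the following weighted form of blocking.

\begin{proposition}[Weighted blocking]\label{prop:block}
Let $w$ and $D$ be as in Proposition~\ref{prop:bern}, let $m\ge\max\{\alpha,d\}$, and let $\eta>0$. With probability at least $1-\delta/2$, every $g\in\cG$ with $Pg\le\eta$ satisfies
\[
\sum_iw_ig(Z_i)\le D\big(3m\eta+4d\log(2em/d)+2\log(2/\delta)\big).
\]
\end{proposition}

\begin{proof}
Independently of the data, give vertex $i$ an exponential clock of rate $w_i$. Let $I$ be the set of $i$ with $w_i>0$ whose clock rings first in $N[i]$. Then $I$ is an independent set, and $\PP(i\in I)\ge w_i/D$. Put $U_I=\sup_{g\in\cG}\sum_{i\in I}(g(Z_i)-3Pg)$. For $Pg\le\eta$,
\[
\sum_iw_ig(Z_i)\le D\,\E_I\sum_{i\in I}g(Z_i)\le D(\E_IU_I+3m\eta).
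\]

For fixed $I$, the examples $(Z_i)_{i\in I}$ are iid. With an independent copy $(Z_i')_{i\in I}$, Jensen's inequality gives
\[
\E e^{U_I/2}\le\E\sup_{g\in\cG}\prod_{i\in I}e^{(g(Z_i)-3g(Z_i'))/2}.
\]
Swap each pair $Z_i,Z_i'$ with probability $1/2$. For a fixed trace, each factor has average at most one, because $e^{1/2}+e^{-3/2}<2$. Summing over traces gives $\E e^{U_I/2}\le(2em/d)^{2d}$. By Jensen's inequality, the same bound holds for $\E\exp(\E_IU_I/2)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Results}

With the Lov\'asz weights, define
\[
\hat R_w(h)=\frac1\vartheta\sum_{i=1}^nw_i\mathbf 1(h(X_i)\ne Y_i).
\]

\begin{theorem}[Decoupled ERM]\label{thm:ag}
Let $D=\max\{1,\max_iw(N[i])\}\le\Delta+1$. For every $G$-dependent sample, with probability at least $1-\delta$,
\[
\sup_{h\in\cH}|\hat R_w(h)-R(h)|\le C\left(\sqrt{\frac p\vartheta}+\frac{pD\log^2(2D)}{\vartheta}\right).
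\]
On this event, any minimizer of $\hat R_w$ over $\cH$ has excess risk at most twice the right side.
\end{theorem}

The first term is the iid rate for $\vartheta$ examples, and the degree enters only the second. The weights depend on $G$ alone and come from a semidefinite program. Beyond their range and sum, the proof uses only Proposition~\ref{prop:var}, and that inequality is preserved when weights are averaged over automorphisms of $G$. So on vertex-transitive graphs the theorem applies to unweighted ERM.

\begin{proof}[Proof of Theorem~\ref{thm:ag}]
We may assume $\vartheta\ge2p$, since otherwise the bound is trivial. Write $S(f)=\sum_iw_i(f(Z_i)-Pf)$ and $L=\log(2e\vartheta/p)$.

Let $f,f'$ be indicators with $P|f-f'|\le\eta$. The variables $\xi_i=\frac12\big((f-f')(Z_i)-P(f-f')\big)$ lie in $[-1,1]$ and satisfy $\E\xi_i^2\le\E|\xi_i|\le\eta$. By Proposition~\ref{prop:var}, we may take $V=\vartheta\eta$ in Proposition~\ref{prop:bern}. Hence
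\begin{equation}\label{eq:incr}
\PP\big(|S(f)-S(f')|>24\sqrt{\vartheta\eta t}+2Kt\big)\le2e^{-t}.
\end{equation}

Set $\eta_k=2^{1-2^k}$, and let $\ell$ be the first index with $\eta_\ell\le p/\vartheta$. Then $2^\ell\le CL$. Let $\cN_0=\{0\}$. For $k\ge1$, let $\cN_k\subseteq\cF$ be an $\eta_k$-net with $\log|\cN_k|\le Cd2^k$. Link each member of $\cN_k$ to a member of $\cN_{k-1}$ at distance at most $\eta_{k-1}$.

Apply \eqref{eq:incr} to every link at level $k$, with $t=\log(2^{k+2}|\cN_k|/\delta)\le Cp2^k$. With probability at least $1-\delta/2$, summing along the links gives
\[
\max_{f\in\cN_\ell}|S(f)|\le C\sum_{k=1}^\ell\Big(\sqrt{\vartheta p\,\eta_{k-1}2^k}+Kp2^k\Big)\le C\big(\sqrt{\vartheta p}+KpL\big).
\]

Each $f\in\cF$ has some $f'\in\cN_\ell$ for which $g=|f-f'|$ satisfies $Pg\le p/\vartheta$. Apply Proposition~\ref{prop:block} with $m=\vartheta$, and note that $d\log(2e\vartheta/d)\le pL$. With probability at least $1-\delta/2$, all such pairs satisfy
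\[
|S(f)-S(f')|\le\sum_iw_ig(Z_i)+p\le CDpL.
\]

Thus $\sup_{f\in\cF}|S(f)|\le C(\sqrt{\vartheta p}+KpL)$ with probability at least $1-\delta$. Finally, $\log x\le2\sqrt x$ gives $L\le\log(2eK^2)+2\sqrt{\vartheta/p}/K$. Therefore $KpL\le CpD\log^2(2D)+2\sqrt{\vartheta p}$. Dividing by $\vartheta$ completes the proof.
\end{proof}

The second form of Definition~\ref{def:theta} yields a matching lower bound, with no condition on the graph.

\begin{theorem}[Agnostic lower bound]\label{thm:aglow}
Let $\cH$ be the class of homogeneous halfspaces in $\mathbb R^d$, which has VC dimension $d$. For every graph $G$,
\[
\mathcal E_{\rm ag}(G,\cH,\delta)\ge c\min\{1,\sqrt{p/\vartheta}\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:aglow}]
Take optimal vectors $v_0,\dots,v_n$. We may assume $\langle v_0,v_i\rangle=\vartheta^{-1/2}$ for all $i\in[n]$. To arrange this, replace $v_i$ by $s_iv_i+(1-s_i^2)^{1/2}e_i$, for suitable $s_i\in[-1,1]$ and new orthonormal directions $e_i$.

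For $\mu\in\mathbb R^d$, draw independent Gaussian vectors $g_1,\dots,g_d$ with identity covariance and $\E g_k=\sqrt\vartheta\mu_kv_0$. Draw independent uniform signs $Y_i$, and set $X_i=Y_i\,(\langle v_i,g_k\rangle)_{k\le d}$. Uncorrelated jointly Gaussian families are independent, so the sample is $G$-dependent. Given $Y_i$, the point $X_i$ is Gaussian with mean $Y_i\mu$ and identity covariance. Let $Q_\mu$ be the law of the sample together with the learner's randomness. By data processing,
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_\mu\|Q_{\mu'})\le\vartheta\|\mu-\mu'\|^2/2.
\end{equation}

The Bayes classifier $\operatorname{sign}\langle\mu,\cdot\rangle$ belongs to $\cH$. With $W$ standard Gaussian in $\mathbb R^d$, the excess risk of any classifier $h$ equals
\[
e^{-\|\mu\|^2/2}\,\E\big[|\sinh\langle\mu,W\rangle|\,\mathbf 1(h(W)\ne\operatorname{sign}\langle\mu,W\rangle)\big].
\]
Set $\varepsilon=\frac19\min\{1,\sqrt{p/\vartheta}\}$, and let $u,u'$ be unit vectors with $\langle u,u'\rangle\le1/2$. The excess risks of $h$ under $\mu=\varepsilon u$ and $\mu=\varepsilon u'$ sum to at least
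\[
e^{-1/2}\varepsilon\,\PP\big(\langle u,W\rangle\ge1,\ \langle u',W\rangle\le-1\big)\ge2c_0\varepsilon.
\]
Here $c_0>0$ is universal, because the probability is a positive continuous function of $\langle u,u'\rangle\in[-1,1/2]$.

Take a maximal set of $J$ unit vectors with pairwise inner products at most $1/2$. The caps $\{\langle u,\cdot\rangle>1/2\}$ around them cover the sphere, and each has measure at most $e^{-d/8}$. So $J\ge\max\{2,e^{d/8}\}$.

Let $A_u$ be the event that the learner's output has excess risk below $c_0\varepsilon$ under $\mu=\varepsilon u$. These events are disjoint. Suppose $Q_{\varepsilon u}(A_u)\ge1-\delta$ for all $u$ in the set. Fix one of the vectors, $u'$. Then some $u\ne u'$ has $Q_{\varepsilon u'}(A_u)\le\delta/(J-1)$, and so
\[
\mathrm{KL}(Q_{\varepsilon u}\|Q_{\varepsilon u'})\ge(1-\delta)\log\frac{J-1}\delta-\log2\ge\frac14\log\frac{J-1}{\delta}\ge\frac p{32}.
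\]
But \eqref{eq:kl} bounds this divergence by $2p/81$, a contradiction.
\end{proof}

\begin{corollary}[Agnostic effective sample size]\label{cor:ag}
If $\vartheta\ge p\Delta^2\log^4(2\Delta)$, then
\[
c\sqrt{p/\vartheta}\ \le\sup_{\mathrm{VC}(\cH)=d}\mathcal E_{\rm ag}(G,\cH,\delta)\ \le\ C\sqrt{p/\vartheta}.
\]
\end{corollary}

\section{Blocked Realizable Learning}\label{sec:re}

In the realizable case, what matters is whether the sample misses a set of small probability. Two non-adjacent examples seldom both land in such a set, so nearby hits mostly form cliques. We turn this observation into a bound for one set. Blocking then makes the bound uniform over the class.

\subsection{Preliminaries}

\begin{definition}[Fractional independence number]
A \emph{fractional packing} is a vector $w\ge0$ with $w(Q)\le1$ for every clique $Q$. The largest total weight of a fractional packing is $\alpha^*$. It satisfies $\alpha^*\ge\vartheta$ \cite{Lov}.
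\end{definition}

By linear programming duality, there are clique weights $y_Q\ge0$ with $\sum_Qy_Q=\alpha^*$ and $\sum_{Q\ni i}y_Q\ge1$ for each $i$. Moving weight to subcliques makes each of these inequalities an equality.

\begin{example}[Trajectories and expanders]
For an $m$-dependent trajectory, $\alpha=\vartheta=\alpha^*$, so our lower bounds show that blocking is optimal. The expanders of Example~\ref{ex:one} are regular and triangle-free. For them,
\[
\alpha\le\frac{2n\log\Delta}{\Delta},\qquad\vartheta=\Theta\Big(\frac n{\sqrt\Delta}\Big),\qquad\alpha^*=\frac n2 .
\]
\end{example}

\begin{proposition}[Suen's inequality, in the form of Janson \cite{Jan98}]\label{prop:suen}
Let $J_i$ be $G$-dependent indicators. Put $\mu=\sum_i\E J_i$ and $a=\max_i\sum_{j\in N(i)}\E J_j$. Let $A$ be the sum of $\E J_iJ_j$ over the edges $\{i,j\}$. Then $\PP(\sum_iJ_i=0)\le\exp(-\mu+Ae^{2a})$.
\end{proposition}

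\begin{proposition}[Missing a small set]\label{prop:void}
Let $0<\varepsilon\le\Delta^{-2}$, and let $I_i$ be $G$-dependent indicators with $\E I_i\ge\varepsilon$. For every fractional packing $w$ and every $U\subseteq[n]$,
\[
\PP(I_i=0\text{ for all }i\in U)\le\exp(-\varepsilon w(U)/8).
\]
\end{proposition}

\begin{proof}
Set $w$ to zero outside $U$. After thinning with independent coins, we may assume $\E I_i=\varepsilon$. Let $T=\{i:I_i=1\}$, and let $B_i$ count the non-adjacent pairs in $T\cap N(i)$. Then $\E B_i\le\Delta^2\varepsilon^2/2\le\varepsilon/2$.

Deleting one vertex from each such pair leaves a clique, and every vertex has weight at most one. So $w(T\cap N(i))\le1+B_i$, and
\[
\E[I_i\,w(T\cap N(i))]\le3\varepsilon/2.
\]
Obtain $J_i$ by multiplying $I_i$ by an independent Bernoulli variable of mean $w_i/4$. In Proposition~\ref{prop:suen} we then have $\mu=\varepsilon w(U)/4$, $A\le3\varepsilon w(U)/64$ and $a\le1/4$. Hence $-\mu+Ae^{2a}\le-\varepsilon w(U)/8$. If $I_i=0$ for all $i\in U$, then every $J_i$ is zero.
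\end{proof}

\subsection{Results}

\begin{theorem}[Consistent learners]\label{thm:re}
Let $d\le n$, and put
\[
p'=\min\{\log|\cH|,\ d\log(4n/d)\}+\log(1/\delta).
\]
Suppose $\alpha^*\ge C\Delta^2p'$. For every $G$-dependent sample, with probability at least $1-\delta$, every $h\in\cH$ that makes no error on the sample has
\[
R(h)\le Cp'/\alpha^*.
\]
\end{theorem}

For the empty graph these are the classical bounds \cite{BEHW}. The learner does not need to know $G$, because the weights appear only in the proof. On any triangle-free graph $\alpha^*\ge n/2$, so after the burn-in, dependence costs only a constant factor in these bounds.

\begin{proof}[Proof of Theorem~\ref{thm:re}]
Let $w$ be an optimal fractional packing. If the minimum in $p'$ is $\log|\cH|$, apply Proposition~\ref{prop:void} with $\varepsilon=8p'/\alpha^*$ to each $h$ with $R(h)\ge\varepsilon$, and take a union bound.

Otherwise, let $C_1$ be a large universal constant and set
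\[
s=\frac{4n}d,\qquad\eta=s^{-3},\qquad k=8d+\Big\lceil\frac{\log(4/\delta)}{\log s}\Big\rceil,\qquad\varepsilon=\frac{C_1p'}{\alpha^*}.
\]
Then $k\log s\le10p'$ and $\eta\le d/n\le\varepsilon$. For $C$ large enough, the hypothesis gives $\varepsilon\le\Delta^{-2}$ and $k(\Delta+1)\le\alpha^*/2$. In particular $k\le n$. The number of subsets of $[n]$ of size at most $k$ is at most $(en/k)^k\le(s/11)^k$.

Let $\cN\subseteq\cF$ be an $\eta$-net with $\log|\cN|=O(d\log s)$. Consider two events.
\begin{itemize}
\item[$E_1$:] Some $f'\in\cN$ with $Pf'\ge\varepsilon$ vanishes on all examples outside $N[I]$, for some $I$ with $|I|<k$.
\item[$E_2$:] Some $g\in\cG$ with $Pg\le\eta$ equals one on all examples of some independent set of size $k$.
\end{itemize}
Suppose that $f\in\cF$ vanishes on the sample and $Pf\ge2\varepsilon$. Its nearest net point $f'$ has $Pf'\ge\varepsilon$, and it agrees with $g=|f-f'|$ on the sample. Let $I$ be a maximal independent subset of $\{i:f'(Z_i)=1\}$. If $|I|<k$, then $E_1$ occurs, by maximality. Otherwise $E_2$ occurs. It remains to bound each probability by $\delta/2$.

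For $|I|<k$, the weight outside $N[I]$ is at least $\alpha^*/2$. By Proposition~\ref{prop:void},
\[
\PP(E_1)\le|\cN|\,s^ke^{-\varepsilon\alpha^*/16}\le\delta/2
\]
when $C_1$ is large enough.

For $E_2$, fix an independent set of size $k$. Its examples are iid. Append fresh iid examples until there are $m=\lceil k/\eta\rceil$ in total. Suppose some $g$ with $Pg\le\eta$ equals one on the first $k$. By Markov's inequality, with conditional probability at least $1/2$ it equals one on at most $2k$ of the others.

Under a random permutation of the $m$ examples, a fixed trace with at most $3k$ ones covers the first $k$ positions with probability at most $(3k/m)^k\le(3\eta)^k$. Since $k\ge8d$, the number of traces is at most $(2ek/(d\eta))^{2d}\le3^k\eta^{-k/4}$. So this independent set contributes at most $2(9\eta^{3/4})^k\le2(9s^{-2})^k$. Summing over independent sets gives $\PP(E_2)\le2s^{-k}\le\delta/2$.
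\end{proof}

The lower bound spreads the hard distribution of Ehrenfeucht et al.\ \cite{EHKV} over a fractional cover by cliques.

\begin{theorem}[Realizable lower bound]\label{thm:relow}
For every graph $G$ and every class with $d\ge2$,
\[
\mathcal E_{\rm re}(G,\cH,\delta)\ge c\min\{1,p/\alpha^*\}.
\]
\end{theorem}

The class of all classifiers on $d$ points has $\log|\cH|=d\log2$. For it, Theorems~\ref{thm:re} and \ref{thm:relow} agree up to a constant.

\begin{proof}[Proof of Theorem~\ref{thm:relow}]
Let $x_0,\dots,x_m$ be shattered, where $m=d-1$, and fix $\lambda>0$. For each clique $Q$ and each $k\in[m]$, run an independent exponential clock of type $k$ and rate $\lambda y_Q$. Consider the first clock to ring among the cliques containing $i$. If it rings before time one and has type $k$, set $X_i=x_k$. Otherwise set $X_i=x_0$.

Disjoint vertex sets with no edge between them use disjoint sets of clocks, so the sample is $G$-dependent. Since $\sum_{Q\ni i}y_Q=1$, each of $x_1,\dots,x_m$ has marginal probability $(1-e^{-\lambda m})/m$.

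Choose the target so that its labels on $x_0,\dots,x_m$ are uniformly random. Call $k$ \emph{silent} if no clock of type $k$ rings before time one. These events are independent, each with probability $e^{-\lambda\alpha^*}$. Silent points are not observed, so with conditional probability at least $1/2$ the learner mislabels at least half of them.

First take $\lambda=\log(2)/\alpha^*$. With probability at least $1/2$, at least half of the types are silent. So with probability at least $1/4>\delta$, the risk is at least $(1-e^{-\lambda m})/4\ge c\min\{1,d/\alpha^*\}$.

Next take $\lambda=\log(1/(3\delta))/(m\alpha^*)$. All types are silent with probability $3\delta$. So with probability at least $3\delta/2$, the risk is at least $(1-e^{-\lambda m})/2\ge c\min\{1,\log(1/\delta)/\alpha^*\}$.

In each case some fixed target attains the stated probability. The larger of the two bounds proves the theorem.
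\end{proof}

Finally, we show that neither upper bound survives without a burn-in. The graph comes from a finite field, in the spirit of Haemers' separation of $\vartheta$ from matrix rank \cite{Hae}.

\begin{theorem}[A polynomial burn-in is necessary]\label{thm:burn}
For arbitrarily large $\Delta$, there are a graph of maximum degree $\Delta$ with $\alpha^*\ge\vartheta\ge\Delta^{1/4}$ and a class with $\log|\cH|=O(\log\Delta)$ such that
\[
\mathcal E_{\rm ag}(G,\cH,1/9)\ge\mathcal E_{\rm re}(G,\cH,1/9)\ge1/8.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:burn}]
Let $q\ge4$ be a power of two. The vertices are the $q^2$ vectors $u\in\mathbb F_q^3$ with $u_1+u_2+u_3=1$. They satisfy $u\cdot u=1$. Join distinct $u,v$ when $u\cdot v\ne0$. The vertex $(1,1,1)$ is adjacent to all others, so $\Delta=q^2-1$. Every other vertex has exactly $q$ non-neighbors.

The adjacency matrix $A$ of the complement is a principal submatrix of the orthogonality matrix of the projective plane over $\mathbb F_q$. That matrix has row sums $q+1$ and square $qI+\mathbf 1\mathbf 1^\top$. Hence $A+\sqrt qI$ is positive semidefinite. The third form of Definition~\ref{def:theta} gives
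\[
\vartheta\ge1+\sqrt q\,(1-q^{-2})\ge\sqrt q\ge\Delta^{1/4}.
\]

For $g$ uniform in $\mathbb F_q^3$, the variables $(u\cdot g)_u$ are $G$-dependent. Indeed, two disjoint nonempty vertex sets with no edge between them have orthogonal spans, whose dimensions sum to at most three. One span is therefore the line through a vertex $u$. The other lies in $u^\perp$, which does not contain $u$. The spans meet only in zero, and independence follows.

Let $\cH$ consist of the $J=4q^3$ coordinate functions on $\{\pm1\}^J$. Fix a balanced map $\tau:\mathbb F_q\to\{\pm1\}$ with $\tau(0)=1$. Given a target $j^\star$, put $g_{j^\star}=0$ and draw the other $g_j$ independently and uniformly. Draw independent uniform signs $Y_u$, and set $X_{u,j}=Y_u\tau(u\cdot g_j)$. This sample is $G$-dependent, each $X_u$ is uniform on the cube, and $Y_u=X_{u,j^\star}$.

Let $j^\star$ be uniform. Given all the $g_j$ and $Y_u$, it is uniform on $T=\{j:g_j=0\}$. By Bessel's inequality, the average correlation of any classifier with the coordinates in $T$ is at most $|T|^{-1/2}$. Since $|T|-1$ is binomial with parameters $J-1$ and $q^{-3}$, we have $\E|T|^{-1}\le q^3/J=1/4$. So every learner has expected risk at least $(1-\E|T|^{-1/2})/2\ge1/4$. A guarantee of risk $\varepsilon$ with probability $8/9$ therefore forces $\varepsilon\ge1/4-1/9>1/8$.
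\end{proof}

\section{Discussion}

After a burn-in, a sample with dependency graph $G$ is worth $\vartheta(G)$ independent examples for agnostic classification and $\alpha^*(G)$ for realizable classification. Both equal the blocking value $\alpha(G)$ on perfect graphs, so the distinction does not appear along an $m$-dependent trajectory. On expanders, the three values are separated by powers of the degree.

Three questions remain. First, our realizable bound for infinite classes carries a factor $\log(4n/d)$. Some consistent learners need it even with iid data \cite{AO}, and we have not shown that a better learner removes it on every graph. Second, the required ratio of effective sample size to class complexity lies between $\Delta^{1/4}$ and $\Delta^2$, up to logarithms, and we do not know the exponent. Third, the agnostic lower bound is proved for halfspaces. It settles the worst case at each VC dimension, but leaves room for other classes of the same dimension to be easier.

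\begin{thebibliography}{99}\small
\bibitem{AO} P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning}, 2007.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{Bol} B. Bollob\'as. The independence ratio of regular graphs. \emph{Proc. AMS}, 1981.
\bibitem{CRV} T. Calders, J. Ramon and D. Van Dyck. Anti-monotonic overlap-graph support measures. \emph{ICDM}, 2008.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 1989.
\bibitem{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali. \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer, 2016.
\bibitem{Fri} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. AMS}, 2008.
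\bibitem{Hae} W. Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory}, 1979.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 1995.
\bibitem{Jan98} S. Janson. New versions of Suen's correlation inequality. \emph{Random Structures \& Algorithms}, 1998.
\bibitem{Jan04} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 2004.
\bibitem{LM} B. Lee and N. Matni. Single trajectory conformal prediction. arXiv preprint, 2024.
\bibitem{Lov} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory}, 1979.
\bibitem{MS} M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.
\bibitem{RA} L. Ralaivola and M.-R. Amini. Entropy-based concentration inequalities for dependent variables. \emph{ICML}, 2015.
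\bibitem{RSS} L. Ralaivola, M. Szafranski and G. Stempfel. Chromatic PAC-Bayes bounds for non-iid data. \emph{JMLR}, 2010.
\bibitem{SS} A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.}, 2005.
\bibitem{UAG} N. Usunier, M.-R. Amini and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. \emph{NIPS}, 2005.
\bibitem{WRG} Y. Wang, J. Ramon and Z.-C. Guo. Learning from networked examples. arXiv:1405.2600.
\bibitem{ZA} R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534.
\bibitem{ZLWW} R.-R. Zhang, X. Liu, Y. Wang and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. \emph{NeurIPS}, 2019.
\bibitem{ZTPM} I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
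\end{thebibliography}

\end{document}
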